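# Separate-and-Follow: Longest-Path Bounds on the Rounds of High-Accuracy Convex Multi-Task and Multi-Modal Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-task, multi-modal federated learning (FL), each client owns only some blocks of the server model. Recent work attributes slow convergence in this setting to the number of modality-task pairs. We show that, for convex Lipschitz losses at high accuracy, a different quantity decides the number of rounds. Join two shared parameters whenever some client owns both, and let $P$ be the number of vertices on a longest path of this graph. Fix $\eta>0$. For every ownership pattern whose shared blocks exceed a polylogarithmic size, $P^{1/2-\eta}$ rounds are necessary and $P^{3/4+\eta}$ are sufficient, up to polylogarithmic factors. Both bounds allow unlimited computation and messages of quasi-polynomial length. The upper bound comes from a two-stage method, Separate-and-Follow (SAF). The two exponents do not match in general. When every pair is present and each client serves one pair, they do: up to polynomial factors in the client size, the answer is essentially the square root of the smaller of the numbers of modalities and tasks.

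## 1 Introduction

Federated learning trains a model through repeated exchanges between a server and clients that keep their data [2]. When clients differ in modalities and tasks, the model is assembled from encoders, experts and decoders, and a client stores only the blocks it uses [1, 3, 4].

Lee et al. [1] analyze component-wise averaging for such a model. Their bound worsens with the number of modality-task pairs. They regard this as a bottleneck to scaling, and it motivates their personalization method, TAP.

**Challenges:** An upper bound for one algorithm cannot show that a bottleneck is unavoidable. Standard round lower bounds [5, 6] do not show it either, because they let every client use the whole model. Nor is it clear that counting pairs is the right measure. Tasks may meet only in a common encoder, or multi-task clients may link them into a long chain, and the number of pairs is the same in both cases. We therefore ask: *Which property of the ownership pattern determines how many rounds the server needs?*

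### 1.1 Contributions

We answer this question, up to a polynomial, for convex Lipschitz losses at high accuracy. Computation is unrestricted throughout, and polylogarithmic factors are omitted here.

- **A lower bound for every pattern.** If shared blocks exceed a polylogarithmic size, every protocol with quasi-polynomial messages needs $P^{1/2-\eta}$ rounds (Theorem 3.3). Clients may know their losses completely, so the bound covers any number of local steps.
- **An upper bound for every pattern.** Under the same conditions, SAF needs $P^{3/4+\eta}$ rounds (Theorem 3.4). Given $P$, the numbers of parameters, clients and pairs enter only through logarithms. The main new ingredient is a separator lemma that turns the absence of long paths into a fast recursion.
- **The role of the number of pairs.** For small clients, we determine the exponent on several basic modality-task patterns, using polynomial messages (Theorem 3.5 and Sec. 5). Two systems with the same pairs can require polylogarithmically and polynomially many rounds, respectively.

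## 2 Related Work

**Multi-Modal and Multi-Task FL:** Block-wise aggregation is used in [1, 3, 4]. The analysis in [1] concerns stationarity for smooth nonconvex losses with stochastic gradients. We take its ownership model and study all protocols, for convex losses. Neither result implies the other.

**Communication Lower Bounds:** Arjevani and Shamir [5] and Woodworth et al. [6] bound rounds in terms of accuracy, conditioning and noise. Ghadiri et al. [8] study total bits. We know of no earlier round lower bound that applies to each prescribed ownership pattern.

**Decomposable Convex Optimization:** Suppose client $i$ uses $d_i$ coordinates. Dong et al. [7] need $\widetilde O(\sum_i d_i)$ subgradient calls in total, and interior-point methods need $\widetilde O(\sqrt{\sum_i d_i})$ iterations [7, 9]. For linear programs, Lee and Sidford [10] reduce the latter to the square root of the rank. These bounds grow polynomially with the whole model, even when $P$ is small. When $P$ is close to $\sum_i d_i$, the interior-point bound is better than Theorem 3.4. Cslovjecsek et al. [11] give parallel algorithms for explicit linear and integer programs of bounded treedepth.

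**Techniques:** Our recursion is a form of Benders decomposition [18]. The opposition between low-degree trees and separators goes back to work on minimum-degree spanning trees [17]. Our potential is the Gaussian variational objective [14], followed by short steps with weights, as in [9, 10]. Reusing Gaussian samples at nearby points comes from parallel convex optimization [12, 13]. The lower bound uses pointer chasing [15] and polynomial designs [16].

## 3 Setup and Round Complexity Analysis

### 3.1 FL with Partial Block Ownership

The server model is $x\in[0,1]^N$, with its coordinates partitioned into blocks. Each of $K$ clients owns some of the blocks, and this pattern is public. We take $N,K\ge2$. Client $i$ knows a loss $g_i$ that depends only on its own blocks. The objective is
$$f(x)=\frac1K\sum_{i=1}^K g_i(x).$$

In a round, the server sends an arbitrary message to each client, and each client replies with $b$ bits. For $\varepsilon\in(0,1)$, let $R(\varepsilon,b)$ be the least number of rounds of a randomized protocol whose output satisfies $f(x)\le\min f+\varepsilon$ with probability at least $2/3$, for all losses obeying Assumption 3.1.

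A block is *shared* if it has at least two owners. The *interaction graph* has one vertex for each coordinate of a shared block. Two vertices are adjacent if they have a common owner. We assume the graph is nonempty and define
$$P=\text{the largest number of vertices on a simple path of the interaction graph}.$$
We write $\lambda=\log_2(NK/\varepsilon)$. The letters $c,C$ denote absolute constants, and $C_\eta$ depends only on $\eta$.

### 3.2 Round Complexity of the Server Model

**Assumption 3.1.** Each $g_i$ is convex, takes values in $[0,1]$, and is $1$-Lipschitz in the $\ell_1$ norm.

**Assumption 3.2.** Every shared block has at least $\Delta$ coordinates.

**Theorem 3.3.** *Let $\eta\in(0,1/4]$ and $\varepsilon\le1/(7NK)$. Suppose Assumption 3.2 holds with $\Delta\ge(\log_2 NKb)^{C_\eta}$. Then*
$$R(\varepsilon,b)\ \ge\ \frac{P^{1/2-\eta}}{(\log_2 NKb)^{C_\eta}}.$$

**Theorem 3.4.** *Let $\eta\in(0,1/4]$ and $b\ge\exp(C\lambda^3)$. Suppose Assumption 3.2 holds with $\Delta\ge\lambda^{C_\eta}$. Then*
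$$R(\varepsilon,b)\ \le\ C\lambda^3P^{3/4+\eta}.$$

Take $b=\lceil\exp(C\lambda^3)\rceil$, $\varepsilon\le1/(7NK)$ and $\Delta\ge\lambda^{C_\eta}$. After enlarging $C_\eta$, both theorems apply:
$$\lambda^{-C_\eta}P^{1/2-\eta}\ \le\ R(\varepsilon,b)\ \le\ C\lambda^3P^{3/4+\eta}.$$
In this regime, ***a family of patterns can be trained in polylogarithmically many rounds if and only if its longest paths have polylogarithmic length.***

For small clients we have a second upper bound, which needs no minimum block size.

**Theorem 3.5.** *Suppose each client owns at most $d$ coordinates. Suppose also that deleting some $s\ge1$ vertices of the interaction graph leaves components with at most $d$ vertices. If $b\ge(NK/\varepsilon)^C$, then*
$$R(\varepsilon,b)\le C\lambda^3d^{7/4}\sqrt s.$$

All proofs are in Appendix B.

## 4 SAF: Separate-and-Follow

### 4.1 Separating the Model

Once the server fixes a set $U$ of coordinates, the remaining components can be optimized in parallel. We want $U$ to be small, and we want few of its coordinates to touch expensive components.

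Let $J=\lfloor\log_2N\rfloor+1$, fix an integer $p\ge9$, and put $\gamma=pJ+1$. For a connected vertex set $V$, let $h(V)$ be the largest number of vertices of a tree of maximum degree at most $\gamma$ in the graph induced on $V$. The *class* of $V$ is the power of two $\tau$ with $\tau\le h(V)<2\tau$.

**Lemma 4.1.** *Every connected set $V$ has a nonempty subset $U$ with $|U|\le h(V)$ and the following property. Let $S_\tau$ be the set of vertices of $U$ adjacent to a class-$\tau$ component of $V\setminus U$. Then, for every $\tau$,*
$$\tau|S_\tau|\le\frac{2h(V)}{p-1}.$$

The factor $p-1$ pays for the logarithms lost in one level of recursion, so they do not accumulate across levels.

### 4.2 Following a Central Path with Delayed Replies

After separation, the objective is a sum of a few convex functions of $x_U$. One collects the clients that touch no remaining component. Each of the others collects the minima of all components of one class, and so takes many rounds to evaluate.

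The server keeps one Gaussian for each function, with consistent means. It minimizes the expected loss minus a weighted entropy. A slow function receives a large entropy weight. Its Gaussian then moves slowly, and its samples stay useful until the next batch returns.

**Proposition 4.2.** *Let $Z\ge C$, $e^{-Z}\le\delta\le1$ and $L=\log(Z/\delta)$. Let $S_0=U$, let $S_1,\dots,S_m\subseteq U$ be nonempty, and let $F(x)=\sum_{j=0}^mf_j(x_{S_j})$. Assume:*

1. *Each $f_j:\mathbb R^{S_j}\to[0,\infty)$ is convex and $Z$-Lipschitz in the Euclidean norm, with $f_j(0)\le Z$. The function $F$ has a minimizer in $[0,1]^U$.*
2. *Any batch of values of $f_j$ can be obtained in $r_j\ge1$ rounds, with error at most $\delta Z^{-10}$. Batches for different $j$ run concurrently.*
3. *The numbers $|U|$, $m+1$ and $r_j$ are at most $Z$.*

*Put $s_j=\sqrt{|S_j|}$. A smaller $s_j\ge1$ is allowed if $f_j$ is affine on each cell of an arrangement of at most $e^{s_jL}$ hyperplanes. Then, with probability at least $1-e^{-Z}$, the server finds a $\delta$-minimizer of $F$, and $\min F$ to within $\delta$, in*
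$$CL^{3/2}\Big(\sum_j|S_j|\,s_j\,r_j^2\Big)^{1/2}$$
*rounds, using at most $(Z/\delta)^C$ evaluations.*

## 5 Consequences for Modality-Task Patterns

Assume each client owns at most $d$ coordinates and the hypotheses of Theorems 3.3 and 3.4 hold. The table omits polylogarithmic factors. The sets of modalities and tasks are $\mathcal M$ and $\mathcal O$.

| Pattern | Lower bound | Upper bound |
|---|---|---|
| (a) Every pair is present. A client owns one encoder, one decoder and a common backbone. Here $n=\min\{\lvert\mathcal M\rvert,\lvert\mathcal O\rvert\}\ge2$. | $n^{1/2-\eta}$ | $d^{9/4}\sqrt n$ |
| (b) One modality and $n$ tasks. Each task has two single-task clients. | $1$ | $d^{9/4}$ |
| (c) One modality and $n$ tasks. Client $i$ serves tasks $i$ and $i+1$ modulo $n$. | $n^{1/2-\eta}$ | $d^{9/4}\sqrt n$ |
| (d) Shared blocks form a tree with $n$ levels and branching at least $\Delta$. A client owns a root-to-leaf chain. | $\Delta^{n(1/2-\eta)}$ | $(d+1)^{n(3/4+\eta)}$ |

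In (a) and (c) we have $P\ge n$. The upper bounds in (a)–(c) follow from Theorem 3.5. We delete the backbone and the smaller side in (a), the encoder in (b), and every vertex in (c).

In (d), a path changes subtree only through a root coordinate, and every root coordinate can be used to do so. Induction gives $\Delta^n\le P\le(d+1)^n$.

Rows (b) and (c) have the same pairs. For polylogarithmic $d$, the first takes polylogarithmically many rounds and the second takes nearly $\sqrt n$. Giving each client of (c) private copies of its decoders changes the objective, and restores the upper bound of (b). This supports the decoupling advocated in [1]: personalization saves rounds when it cuts long ownership paths.

## 6 Conclusion and Future Work

For high-accuracy convex FL with polylogarithmically large blocks and quasi-polynomial messages, the longest ownership path determines the number of rounds up to a polynomial. We have not determined the exponent for general patterns, and we conjecture that it is $1/2$. SAF is a statement about rounds, and its messages and server computation are too large for practical use. Polynomial messages for all patterns, moderate accuracy, and nonconvex losses are left for future work.

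## References

[1] S. Lee, W. Fang, D.-J. Han, S. Hosseinalipour, C. G. Brinton. TAP: Two-stage adaptive personalization of multi-task and multi-modal foundation models in federated learning. arXiv:2509.26524, 2025.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[3] J. Chen, A. Zhang. On disentanglement of asymmetrical knowledge transfer for modality-task agnostic federated learning. AAAI, 2024.

[4] Pranav M R, J. Chandwani, A. M. Abdelmoniem, A. K. Paul. BLOSSOM: Block-wise federated learning over shared and sparse observed modalities. arXiv:2603.27552, 2026.

[5] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[6] B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT, 2021.

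[7] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. NeurIPS, 2022.

[8] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. STOC, 2024.

[9] Y. Nesterov, A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[10] Y. T. Lee, A. Sidford. Path finding methods for linear programming. FOCS, 2014.

[11] J. Cslovjecsek, F. Eisenbrand, M. Pilipczuk, M. Venzin, R. Weismantel. Efficient sequential and parallel algorithms for multistage stochastic integer programming using proximity. ESA, 2021.

[12] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. NeurIPS, 2019.

[13] Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, K. Tian. ReSQueing parallel and private stochastic convex optimization. FOCS, 2023.

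[14] E. Challis, D. Barber. Gaussian Kullback-Leibler approximate inference. JMLR, 2013.

[15] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM J. Comput., 1993.

[16] N. Nisan, A. Wigderson. Hardness vs randomness. J. Comput. Syst. Sci., 1994.

[17] M. Fürer, B. Raghavachari. Approximating the minimum-degree Steiner tree to within one of optimal. J. Algorithms, 1994.

[18] J. F. Benders. Partitioning procedures for solving mixed-variables programming problems. Numer. Math., 1962.

[19] M. Rudelson, R. Vershynin. Hanson-Wright inequality and sub-Gaussian concentration. Electron. Commun. Probab., 2013.

# Appendix

## A Pseudocode of SAF

The routine $\mathrm{SAF}(V,\delta)$ minimizes over a connected set $V$, with the neighboring coordinates held fixed.

1. Compute $U$ and the sets $S_\tau$ of Lemma 4.1.
2. Let $f_0$ be the total loss of the clients that touch $V$ but not $V\setminus U$.
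3. For each class $\tau$ that occurs, let $f_\tau$ be the sum of the minimum losses of the class-$\tau$ components of $V\setminus U$.
4. Run the method of Proposition 4.2 on these functions. Evaluate $f_0$ by asking the clients. Evaluate $f_\tau$ by parallel recursive calls with accuracy $\delta Z^{-11}$.
5. Return $x_U$, clipped to the cube, and the estimated minimum.

## B Analysis

### B.1 Lemmas

A *$w$-chain* is a sequence of disjoint *slots*. Each slot consists of $w$ coordinates of one shared block, and consecutive slots have a common owner. A $1$-chain is a path in the interaction graph.

**Lemma B.1.** *Let $\eta\in(0,1/4]$ and $\Delta\ge(4\gamma w)^{1/\eta}$. If the interaction graph contains a tree with $n$ vertices and maximum degree at most $\gamma$, then there is a $w$-chain with at least $n^{1-\eta}/(2w)$ slots.*

The next lemma is a version of the pointer-chasing bound of [15].

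**Lemma B.2.** *Let $\pi_1,\dots,\pi_T$ be independent uniformly random maps on a set of size $W$. Fix $v_0$ and let $v_t=\pi_t(v_{t-1})$. One party knows the odd maps and another knows the even maps. They speak simultaneously for $T-1$ rounds, with messages of fixed lengths totaling at most $S$ bits. Any guess of $v_T$ from the transcript is correct with probability at most*
$$\frac1W+T\sqrt{\frac{S+T\log_2W}{W}}.$$

#### B.1.1 Proof of Lemma B.1

Contract the tree to the blocks it meets, and take a rooted spanning tree of the result. Give block $\mathcal B$ the weight $|\mathcal B|$. The total weight is at least $n$, and $\mathcal B$ has at most $\gamma|\mathcal B|$ children. At each block keep only the $\kappa=\lfloor|\mathcal B|/w\rfloor-1$ heaviest child subtrees. The assumption on $\Delta$ gives
$$\kappa\ge|\mathcal B|/(2w)\ge(\gamma|\mathcal B|)^{1-\eta}.$$

If $a_1\ge\dots\ge a_m\ge0$ and $m^{1-\eta}\le\kappa$, then
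$$\sum_{j\le\min(\kappa,m)}a_j^{1-\eta}\ge\Big(\sum_ja_j\Big)^{1-\eta}.$$
To see this, normalize the sum to $1$. The left side is concave, so it suffices to check the extreme points $(1/k,\dots,1/k,0,\dots,0)$. There it equals $\min(k,\kappa)k^{\eta-1}\ge1$.

By induction from the leaves and subadditivity of $t^{1-\eta}$, the pruned tree has weight at least $n^{1-\eta}$. An Euler tour of it visits $\mathcal B$ at most $\lfloor|\mathcal B|/w\rfloor$ times. Use a new slot at each visit, and insert all spare slots at the first visit. Each retained block supplies at least $|\mathcal B|/(2w)$ slots. ∎

#### B.1.2 Proof of Lemma B.2

Fix the protocol's randomness. Let $\mathcal H_r$ consist of the first $r$ rounds of messages together with $v_1,\dots,v_r$. Each item is a function of the earlier items and of one party's input. Hence the two inputs are independent given $\mathcal H_r$.

Let $e_r$ be the expected total variation distance from uniform of the law of $v_{r+1}$ given $\mathcal H_r$. Then $e_0=0$.

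Let $X$ be the round-$r$ message of the party that knows $\pi_{r+1}$. Beyond $(\mathcal H_{r-1},X)$, the history $\mathcal H_r$ reveals only functions of the other input. So $e_r=\mathbb E\,D(v_r)$, where $D(a)\in[0,1]$ is the distance from uniform of $\pi_{r+1}(a)$ given $(\mathcal H_{r-1},X)$.

Given $\mathcal H_{r-1}$, the pointer $v_r$ is independent of $X$. Therefore
$$e_r\le e_{r-1}+\frac1W\sum_a\mathbb E\,D(a)\le e_{r-1}+\sqrt{\frac{I(\pi_{r+1};\mathcal H_{r-1},X)}{W}}.$$
The last step uses Pinsker's and Jensen's inequalities and the independence of the entries of $\pi_{r+1}$. The mutual information is at most $S+T\log_2W$. Finally, the success probability is at most $1/W+e_{T-1}$. ∎

### B.2 Proof of Lemma 4.1

We grow a rooted tree with vertex set $U$, starting from any vertex. There is one phase for each class $\tau$, in decreasing order. A vertex is *saturated* in a phase once it has received $p$ children in that phase.

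In phase $\tau$, repeat the following while possible. Choose a class-$\tau$ component of $V\setminus U$ that has an unsaturated neighbor in $U$. Let $u$ be the most recently added such neighbor. Add a vertex $v$ of the component adjacent to $u$, as a child of $u$. Denote the chosen component by $C_v$.

The tree has maximum degree at most $pJ+1=\gamma$, so $|U|\le h(V)$. Splitting a component cannot increase its class. Hence the class-$\tau$ components left after phase $\tau$ are exactly the final ones, and they gain no neighbors later. Every vertex of $S_\tau$ is therefore saturated in phase $\tau$.

The edges added in phase $\tau$ form a rooted forest. At least $|S_\tau|$ of its vertices have $p$ children, so it has at least $(p-1)|S_\tau|$ leaves.

Let $v$ be such a leaf. We claim that no later vertex of the phase lies in $C_v$. Otherwise let $v'$ be the first one. Then $C_{v'}$ is a component of $C_v\setminus\{v\}$, and its most recently added neighbor is $v$. Since $v$ is unsaturated, $v'$ becomes its child, a contradiction. Consequently the sets $C_v$ of the leaves are disjoint, and each meets the tree at the end of the phase only in $v$.

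Each such $C_v$ contains a tree with at least $\tau$ vertices and maximum degree at most $\gamma$. Join $v$ to it by a shortest path in $C_v$, possibly of length zero. If the endpoint has degree $\gamma$ in that tree, first delete its smallest branch. At least $\tau/2$ vertices remain.

Attaching all these pieces to the tree at the end of the phase gives a tree of maximum degree at most $\gamma$. Thus $h(V)\ge(p-1)|S_\tau|\tau/2$. ∎

### B.3 Proof of Proposition 4.2

Throughout, $z$ is a standard Gaussian vector. Let $\ell=C_1L$ for a large absolute constant $C_1$, and put
$$\sigma_j=5\ell s_j,\qquad w_j=\sigma_jr_j^2,\qquad \nu=\sum_jw_j|S_j|\le Z^6.$$

We use two facts about the pair $\mathcal N(0,I)$ and $\mathcal N(u,(I+B)^2)$, where $B$ is symmetric and $I+B\succ0$. Both follow by diagonalizing $B$ and evaluating one-dimensional Gaussian integrals.

- Their Hellinger distance is comparable to $|u|+\|B\|_F$ when either quantity is below an absolute constant.
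- If that distance is at most a small constant $c_0$, the likelihood ratio has fourth moment at most $C$ under $\mathcal N(0,I)$.

**Step 1: The potential.** Set $\rho=\delta Z^{-12}$ and $\alpha=\delta Z^{-3}$, and define
$$\bar f_j(y)=\mathbb Ef_j(y+\rho z)+\tfrac\alpha2|y|^2,\qquad\bar F=\sum_j\bar f_j.$$
The smoothing changes values by at most $\delta Z^{-10}$. We have $F\le\bar F$ and $\min\bar F\le\min F+\delta/4$. Also $\alpha I\preceq\nabla^2\bar f_j\preceq\kappa\alpha I$ with $\kappa=e^{17L}$.

A *state* is $\theta=(x,A_0,\dots,A_m)$ with each $A_j\succ0$. Its $j$-th Gaussian is $\mathcal N(x_{S_j},A_j^2)$. For $\mu>0$ let
$$\Psi_\mu(\theta)=\sum_j\Big[\mathbb E\bar f_j(x_{S_j}+A_jz)-\mu w_j\log\det A_j\Big].$$
By coercivity it has a minimizer $\theta_\mu=(x,A_0,\dots,A_m)$.

Let $\varphi_j(y)$ be $\bar f_j(x_{S_j}+A_jy)/(\mu w_j)$, minus the linear function that makes $\mathbb E\nabla\varphi_j(z)=0$. Stationarity in the covariance gives $\mathbb E\nabla^2\varphi_j(z)=I$. Hence $A_j^2\preceq(\mu w_j/\alpha)I$ and $\nabla^2\varphi_j\preceq\kappa I$. For symmetric $B$ put
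$$\Theta_j(u,B)=\mathbb E[\varphi_j(u+z+Bz)-\varphi_j(z)]-\operatorname{tr}B.$$
This function is convex, and its value and gradient vanish at the origin. So $\Theta_j\ge0$.

The $j$-th Gaussian of any other state $\theta$ can be written as $\mathcal N(x_{S_j}+A_ju_j,\,A_j(I+B_j)^2A_j)$ with $I+B_j\succ0$. By stationarity in $x$, the subtracted linear functions cancel in the weighted sum. Thus
$$\Psi_\mu(\theta)-\Psi_\mu(\theta_\mu)=\mu\sum_jw_jD_j,\qquad D_j=\Theta_j(u_j,B_j)+\operatorname{tr}B_j-\log\det(I+B_j).\tag{1}$$
Similarly, summing $\Theta_j(u_j,-I)\ge0$ for the $u_j$ that correspond to a minimizer of $\bar F$ gives
$$\sum_j\mathbb E\bar f_j(x_{S_j}+A_jz)\le\min\bar F+\mu\nu.\tag{2}$$

**Step 2: Curvature.** Fix $j$ and drop the index. Let $n=|S_j|$, $|v|\le1/\ell$ and $H=\nabla^2\varphi(v+z)$. Then
$$\mathbb EH=\mathbb E\big[\nabla^2\varphi(z)\,e^{\langle v,z\rangle-|v|^2/2}\big].$$
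The exponential is within $1/4$ of $1$, except on an event of probability at most $2e^{-\ell^2/200}$. By Cauchy–Schwarz and $\nabla^2\varphi\preceq\kappa I$, that event contributes at most $1/4$ to $\|\mathbb EH-I\|$. Hence
$$\tfrac12I\preceq\mathbb EH\preceq2I.\tag{3}$$

The second derivative of $\Theta$ at $(v,0)$ in direction $(u,B)$ is
$$Q_v(u,B)=\mathbb E[(u+Bz)^\top H(u+Bz)].$$
We claim that
$$Q_v(0,B)\le\sigma\|B\|_F^2.\tag{4}$$

Suppose first that $s=\sqrt n$. Gaussian integration by parts and the symmetry of fourth derivatives give
$$Q_v(0,B)=\operatorname{tr}(B\,\mathbb EH\,B)+\mathbb E\big[\langle H,B\rangle\,(z^\top Bz-\operatorname{tr}B)\big].$$
Since $H\succeq0$, we have $|\langle H,B\rangle|\le\langle H,|B|\rangle$. This quantity has mean at most $2\sqrt n\|B\|_F$ and is always at most $\kappa\sqrt n\|B\|_F$.

The Hanson–Wright inequality [19] gives $|z^\top Bz-\operatorname{tr}B|\le\ell\|B\|_F$ except with probability $2e^{-c\ell}$. Applying Cauchy–Schwarz on the exceptional event, we obtain $Q_v(0,B)\le(2+2\ell\sqrt n+\sqrt n)\|B\|_F^2$, which implies (4).

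Now suppose $f_j$ is affine on the cells of at most $e^{sL}$ hyperplanes. Its distributional Hessian is a sum of nonnegative measures, each multiplied by the outer product of a hyperplane's normal with itself. So $H=\sum_kh_k(z)a_ka_k^\top$, with $h_k\ge0$ and at most $e^{sL}+Z$ fixed vectors $a_k$.

Except with probability $e^{-\ell/4}$, all $k$ satisfy $\langle Ba_k,z\rangle^2\le\ell s|Ba_k|^2$. By (3), this event contributes at most $2\ell s\|B\|_F^2$. Its complement contributes at most $2\kappa e^{-\ell/8}\|B\|_F^2\le\|B\|_F^2$. This proves (4).

**Step 3: Small excess implies nearby Gaussians.** Suppose $D\le\xi^2/\sigma$ for a small absolute constant $\xi$. The function $t-1-\log t$ is at least $(t-1)^2/4$ on $(0,2]$ and increases for $t\ge1$. Therefore $\|B\|_F\le2\xi/\sqrt\sigma$.

If $|u|>1/\ell$, set $v=u/(\ell|u|)$. Integrating (3) from $0$ to $v$ gives
$$\langle\nabla_u\Theta(v,0),u-v\rangle\ge(|u|-1/\ell)/(2\ell).$$
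Cauchy–Schwarz for the forms $Q$, with (3) and (4), bounds the mixed derivative along the same segment. This yields
$$|\langle\nabla_B\Theta(v,0),B\rangle|\le\sqrt{2\sigma}\,\|B\|_F/\ell.$$
Convexity at $(v,0)$ now gives
$$|u|\le1/\ell+2\ell\,\Theta(u,B)+2\sqrt{2\sigma}\|B\|_F\le1/\ell+7\xi.$$
Fix $\xi$ small enough. Since $w_j=\sigma_jr_j^2$, (1) then implies:

$(\ast)$ *If $\Psi_\mu(\theta)-\Psi_\mu(\theta_\mu)\le\xi^2r_j^2\mu$, the $j$-th Gaussians of $\theta$ and $\theta_\mu$ are within Hellinger distance $c_0/2$.*

**Step 4: The path moves slowly.** Let $\mu'=(1-a)\mu$ with $0\le a<1/2$, and apply (1) to $\theta=\theta_{\mu'}$. Optimality of $\theta_{\mu'}$ gives
$$\sum_jw_jD_j\le-a\sum_jw_j\log\det(I+B_j).$$
For all $t>0$ we have $-2a\log t\le t-1-\log t+4a^2$, as one checks at the extremal point $t=1-2a$. Applying this to every eigenvalue gives
$$\sum_jw_jD_j\le4a^2\nu.\tag{5}$$
Set $\mu_t=\mu_0\big(1-\xi/(4\sqrt\nu)\big)^t$. By (5) and $(\ast)$, the $j$-th Gaussian of $\theta_{\mu_t}$ moves by at most $c_0/2$ over any $2r_j$ steps.

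**Step 5: Tracking.** The server maintains $\hat\theta_t$ with
$$\Psi_{\mu_t}(\hat\theta_t)\le\min\Psi_{\mu_t}+\xi^2\mu_t.\tag{6}$$
It stops at the first $t$ with $\mu_t\le\delta/(10\nu)$.

Start from $x=0$ and $A_j^2=(\mu_0w_j/\alpha)I$. This state minimizes the quadratic and log-determinant terms. The other terms are nonnegative, and at this state they total at most $(Z/\delta)^{O(1)}\sqrt{\mu_0}$. Hence (6) holds for a suitable $\mu_0=(Z/\delta)^C$.

Whenever $r_j$ divides $t$, the server requests $f_j$ at independent samples from the $j$-th Gaussian of $\hat\theta_t$. From the replies it estimates the mean of $\bar f_j$, to within $\delta Z^{-8}$, under *every* Gaussian within distance $c_0$ of the sampled one.

This needs only $(Z/\delta)^C$ samples. By (2), $(\ast)$ and the bound on $A_j$, all the means and covariances involved are at most $(Z/\delta)^C$. So the mean of $\bar f_j$ is $(Z/\delta)^C$-Lipschitz in $(u,B)$, and it suffices to treat a net of size $\exp((Z/\delta)^C)$.

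For each net point, split the samples into groups and take the median of the importance-weighted group averages. The fourth-moment bound and Chebyshev's inequality apply to a group of size $(Z/\delta)^C$. With probability $3/4$, its sampling error is at most $\delta Z^{-9}$ and its average weight is at most $2$. In that case the evaluation and smoothing errors add at most $4\delta Z^{-10}$. With $(Z/\delta)^C$ groups, a union bound over all net points and batches leaves failure probability at most $e^{-Z}$.

The server waits for the first batches, which takes $\max_jr_j\le\sqrt\nu$ rounds. It then takes one step per round. At step $t$, the latest completed batch for $f_j$ was requested at most $2r_j$ steps earlier. By $(\ast)$, (6) and Step 4, its ball of validity contains the $j$-th Gaussian of $\theta_{\mu_t}$.

The server minimizes the estimated potential, to within $\xi^2\mu_t/2$, over the states whose Gaussians lie in these balls. The total estimation error is at most $\delta Z^{-7}\le\xi^2\mu_t/4$. So (6) is maintained.

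**Step 6: Output.** The method stops after $O(L\sqrt\nu)$ steps, which is the stated bound. At the last step, Step 3 gives $I+B_j\preceq2I$. Jensen's inequality, (2) and (6) then give $\bar F(\hat x)\le\min\bar F+3\mu_t\nu$. Thus $F(\hat x)\le\min F+0.6\,\delta$. One more evaluation at $\hat x$ estimates the minimum. ∎

### B.4 Proof of Theorem 3.4

Each client first minimizes out its unshared coordinates. It then extends its loss beyond the cube by
$$\min_{y\in\text{cube}}\big[g_i(y)+\|x-y\|_1\big]=g_i(\operatorname{clip}x)+\|x-\operatorname{clip}x\|_1.$$
The extension is convex, nonnegative and $1$-Lipschitz in $\ell_1$. Clipping never increases it. Fixed coordinates outside the cube add only a known constant, which we discard.

Set $Z=C(NK/\varepsilon)^2$ and call SAF on each component with $\delta=1/Z$. A client's coordinates form a clique, so the client touches at most one component of $V\setminus U$. The functions in Appendix A therefore sum to the partial minimum of the loss on $V$. The function $f_\tau$ depends only on $x_{S_\tau}$, and all of them satisfy condition 1 of Proposition 4.2.

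By Lemma 4.1, each remaining component $V'$ has $h(V')<2\tau\le4h(V)/(p-1)\le h(V)/2$. So the recursion has depth at most $J$, and $L=O(\lambda^2)$ in every call. Let $\Lambda=O(\lambda^6)$ bound the square of the factor $CL^{3/2}$ in Proposition 4.2. Choose $p=\lceil8\Lambda J\rceil+1$, so that $\gamma=O(\lambda^8)$.

We show by induction that the number of rounds satisfies $T(V)^2\le2\Lambda h(V)^{3/2}$. In particular, all latencies are at most $Z$. Proposition 4.2 and Lemma 4.1 give
$$\begin{aligned}T(V)^2&\le\Lambda\Big(|U|^{3/2}+2\Lambda\sum_\tau(2\tau|S_\tau|)^{3/2}\Big)\\&\le\Lambda h(V)^{3/2}\Big(1+2\Lambda J\big(\tfrac4{p-1}\big)^{3/2}\Big)\le2\Lambda h(V)^{3/2}.\end{aligned}$$

Each call makes $\exp(O(\lambda^2))$ recursive calls. So there are $\exp(O(\lambda^3))$ calls and loss evaluations in total, and each reported value needs $O(\lambda^2)$ bits. This gives the message length. A union bound shows that all calls succeed with probability at least $2/3$.

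To obtain a full model, fix the returned $x_U$ and repeat on the components of $V\setminus U$. Since $h$ halves at each level, this multiplies the number of rounds by a constant. At most $N$ such calls occur, so their errors sum to at most $N/Z\le\varepsilon/2$. In a last round, the clients report their optimal unshared coordinates, rounded to $\ell_1$ accuracy $\varepsilon/2$.

Finally, Lemma B.1 with $w=1$ gives $h(V)\le(2P)^{1/(1-\eta)}$. For $\eta\le1/4$ this implies $h(V)^{3/4}\le2P^{3/4+\eta}$. ∎

### B.5 Proof of Theorem 3.5

Replace each loss by the maximum of zero and its tangent planes, with slopes bounded by $1$, on a grid of spacing $c\varepsilon/d$. This changes it by at most $\varepsilon/4$. Do this after minimizing out unshared coordinates, and then extend as in B.4.

Each extended loss has $e^{O(d\lambda)}$ affine pieces. So all losses are affine on the cells of one arrangement $\mathcal A$ of $e^{O(d\lambda)}$ hyperplanes, which we take to include the facets of the cube.

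Let $x$ denote the $s$ deleted coordinates. Let $y$ denote one remaining component, and $G(x,y)$ the total loss of its clients. For fixed $x$, the minimum over $y$ is attained at a vertex of the induced arrangement. Such a vertex is an affine function $y_I(x)$, determined by a set $I$ of at most $d$ hyperplanes. Hence
$$\min_yG(x,y)=\min_IG(x,y_I(x)).$$

Pull back $\mathcal A$ through all the maps $x\mapsto(x,y_I(x))$. This gives at most $|\mathcal A|^{d+1}$ hyperplanes. On each of their cells, the right side is a minimum of affine functions, and so is concave. The left side is convex, so it is affine there.

Summing over components and the remaining clients, the partially minimized total loss is affine on the cells of $e^{O(d^2\lambda)}$ hyperplanes. By Proposition 4.2, applied to each component, it can be evaluated in $r=O(\lambda^{3/2}d^{3/4})$ rounds.

Apply the proposition once more, with a single term and $s_0=O(d^2)$. This takes $O(\lambda^{3/2}d\sqrt s\,r)$ rounds. The recursion has depth two, so messages have polynomial length. The remaining coordinates are recovered as in B.4. ∎

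### B.6 Proof of Theorem 3.3

The notation in this proof is local.

**Step 1: Parameters.** Let $k=\lceil10\log_2NKb\rceil$, and choose a prime $q$ between $(32k)^{1/\eta}$ and twice that number. Put
$$m=\lfloor q/(16k)\rfloor\ge q^{1-\eta},\qquad\omega=4k/q,$$
so that $m\omega\le1/4$. Lemma B.1 with $\gamma=2$ gives a $q^7$-chain with $s\ge P^{1-\eta}/(2q^7)$ slots.

Under a uniformly random red-blue coloring of the clients, each slot has owners of both colors with probability at least $1/2$. Fix a coloring under which at least $s/2$ slots do.

Let $n$ be the largest integer with $q^{2n}\le s/2$. If $n<1$, the claimed bound is below $1$ for a suitable $C_\eta$, and one round is clearly needed. Otherwise put $T=m^n\le N$. Then
$$T\ge\big(s/(2q^2)\big)^{(1-\eta)/2}\ge P^{1/2-\eta}/(2q^5).$$
We show that $T$ rounds are necessary.

**Step 2: Encoding a pointer.** Let $\mathcal W$ be the set of the $q^k$ polynomials of degree below $k$ over $\mathbb F_q$. For $a,e\in\mathcal W$, let $\phi(a,e)\in\mathbb R^{q^4}$ be the uniform probability vector on the product of their graphs.

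Define a linear functional $\ell_{a,e}$ by its coefficient at each pair of points of $\mathbb F_q^2$. The coefficient is $-\omega$ if the first point is off the graph of $a$. Otherwise it is $0$ if the second point is on the graph of $e$, and $1$ if not.

If $a',e'$ agree with $a,e$ on fractions $\alpha,\beta$ of the field, then
$$\ell_{a,e}(\phi(a',e'))=\alpha(1-\beta)-\omega(1-\alpha).$$
Distinct polynomials agree on a fraction at most $k/q\le1/16$. Therefore
$$\ell_{a,e}(\phi(a',e'))\in\begin{cases}\{0\}&\text{if }a'=a,\ e'=e,\\ [3/4,1]&\text{if }a'=a,\ e'\ne e,\\ [-\omega,-\omega/2]&\text{if }a'\ne a.\end{cases}\tag{7}$$

**Step 3: A convex function on a tree.** Take the maps $\pi_t$ on $\mathcal W$ and the pointers $v_t$ as in Lemma B.2. Fix disjoint sets $I_1,\dots,I_m\subset\mathbb F_q$ of size $4k$.

Build a tree of depth $n$ whose root carries the interval $(0,T]$. An internal node splits its interval into $m$ equal parts. For each $j$, each $r\in I_j$ and each $r'\in\mathbb F_q$, it has a child $(r,r')$ that carries part $j$. A node has at most $q^2/4$ children, so the tree has at most $q^{2n}$ nodes.

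Each non-root node $u$ has a variable $y_u\in[0,1]^{q^4}$. For $c=(c_0,\dots,c_m)\in\mathcal W^{m+1}$, define an assignment $Y(c)$ to the children of a node. The child $(r,r')$ with $r\in I_j$ receives $\phi(c_{j-1},c_j)$ if $c_0(r)=r'$, and receives $0$ otherwise.

Each node has a term $G_u$:

- At the root, it is the $\ell_1$ distance from the children's variables to $\operatorname{conv}\{Y(c):c_0=v_0\}$.
- At any other internal node, it is the $\ell_1$ distance from $y_u$ and the children's variables to the convex hull of $0$ and all points $(\phi(c_0,c_m),Y(c))$.
- At a leaf with interval $(t-1,t]$, it is $\max\{0,\max_a\ell_{a,\pi_t(a)}(y_u)\}$.

Every term is convex, nonnegative and $1$-Lipschitz in $\ell_1$. Only the leaf terms depend on the maps. Let $G=\sum_uG_u$.

For an internal node $u$, let $c^u$ list the true pointers at the $m+1$ division points of its interval. Call the root *active*, and call a child $(r,r')$ of an active $u$ active if $c^u_0(r)=r'$.

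Assign $\phi(v_t,v_{t'})$ to each active non-root node with interval $(t,t']$, and $0$ to all other nodes. The internal terms vanish by construction, and the leaf terms vanish by (7). Thus $\min G=0$.

**Step 4: A near-minimizer reveals $v_T$.** For an active non-root node with interval $(t,t']$, put $L_u=\ell_{v_t,v_{t'}}(y_u)$. For an active internal node, put
$$E_u=\frac1{2k}\sum_{u'\text{ active child of }u}L_{u'}.$$
Suppose the children's variables equal $Y(c)$. There are three cases.

- If $c=c^u$, then $E_u=0$.
- Suppose $c\ne c^u$ and $c_0=c^u_0$. By (7), each of the $4k$ active children in the first part with $c_j\ne c^u_j$ contributes at least $3/4$. Every other active child contributes at least $-\omega$. So $E_u\ge2(3/4-m\omega)\ge1$.
- If $c_0\ne c_0^u$, fewer than $k$ active children are nonzero. So $E_u\ge-\omega/2$.

By (7), the linear functional $L_u-E_u$ is therefore nonpositive on the polytope that defines $G_u$. Its coefficients lie in $[-1,1]$, so $L_u\le G_u+E_u$ everywhere. At an active leaf, $L_u\le G_u$. By induction, $L_u$ is at most the sum of the terms in the subtree of $u$.

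Write a nearest point of the root polytope as a convex combination $\sum_cp_cY(c)$. The first two cases give
$$1-p_{c^{\rm root}}\le E_{\rm root}+G_{\rm root}\le G.$$
If $G<1/2$, then $c^{\rm root}$ is the unique $c$ with $p_c>1/2$, and its last entry is $v_T$. This decoding uses no knowledge of the maps.

**Step 5: Embedding in the given pattern.** Place the nodes, in depth-first preorder, in successive slots that have owners of both colors. Store a copy of $y_u$ in every slot from that of the parent of $u$ to that of $u$.

If a slot stores $y_u$, then the last node placed at or before that slot lies in the subtree of the parent of $u$. At most $n$ parents qualify. So a slot needs at most $nq^6\le q^7$ coordinates.

Evaluate $G_u$ on the copies in the slot of $u$, and give this term to an owner of the slot. For a leaf with interval $(t-1,t]$, choose a red owner if $t$ is odd and a blue owner if $t$ is even. For each pair of consecutive copies of a variable, give their $\ell_1$ distance to a common owner of the two slots.

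Let $\widetilde G$ be the sum of all these terms, so that $\min\widetilde G=0$. Read each $y_u$ from the slot of its parent. The Lipschitz property and the triangle inequality then give $G\le\widetilde G$.

Each coordinate occurs in at most three terms, and all terms vanish at a common point of the cube. Hence the sum of a client's terms, divided by $3N$, satisfies Assumption 3.1. With these losses, $f=\widetilde G/(3NK)$. An $\varepsilon$-minimizer has $G\le3/7$, and so it reveals $v_T$.

**Step 6: Counting rounds.** The losses of red clients depend only on the odd maps, and those of blue clients only on the even maps. The server's messages are functions of the transcript and its randomness. A protocol with at most $T-1$ rounds is thus covered by Lemma B.2, with $S\le NKb$ and $W=q^k\ge(NKb)^{10}$.

Using $\log_2W\le\sqrt W$ and $NKb\ge4$, its success probability is at most
$$\frac1W+\Big(\frac{2(NKb)^3}{\sqrt W}\Big)^{1/2}<\frac12.$$
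Hence $R(\varepsilon,b)\ge T$. ∎
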